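# Sublogarithmic MST on Core-Periphery Networks with a Large Core or Small Peripheral Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avin, Borokhovich, Lotker and Peleg showed that a minimum spanning tree (MST) of an $n$-node core-periphery network can be computed in $O(\log^2 n)$ CONGEST rounds. Balliu, Fraigniaud, Lotker and Olivetti improved this to $O(\log n)$. Under the same three axioms, we give a randomized algorithm that takes $O(\log\tau+\log\log n)$ rounds with high probability. Here $\tau=\min\{n/n_C,h\}$, where $n_C$ is the core size and $h$ is the size of the largest subtree of the MST that avoids the core. The bound is always $O(\log n)$, and it is sublogarithmic when $\tau=n^{o(1)}$. Assuming the one-versus-two-cycles conjecture, it is optimal for cores of size $n^\delta$, with fixed $1/2\le\delta<1$, throughout the range $\log^2 n\le\tau\le n^{1-\delta}$.

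## 1 Introduction

A complete network solves many distributed tasks in a few rounds, but it needs quadratically many links. Avin et al. (2014) asked how much of this speed survives when only a part of the network, the *core*, is densely connected. They describe such networks by three axioms: the boundary of the core is balanced, the core can emulate a clique, and all other nodes can quickly send it one message each. Their main theorem is an $O(\log^2 n)$-round MST algorithm. The best published bound we know of is $O(\log n)$, due to Balliu et al. (2016).

Let $n_C$ be the core size. Delete the core from the MST, and let $h$ be the number of nodes in the largest remaining component, with $h=1$ if nothing remains. Put
$$\tau=\min\{n/n_C,\ h\}.$$
We show that on every core-periphery network the MST can be found in $O(\log\tau+\log\log n)$ rounds with high probability. The algorithm need not know $h$.

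In particular, $O(\log\log n)$ rounds suffice if $n_C\ge n/\operatorname{polylog} n$. They also suffice, for any core size, if $h$ is polylogarithmic. This happens, for example, when the periphery consists of components of polylogarithmic size.

| Source | Rounds | Conditions |
|---|---|---|
| Avin et al. (2014) | $O(\log^2 n)$ | randomized |
| Balliu et al. (2016) | $O(\log n)$ | deterministic |
| Theorem 3 | $O(\log\tau+\log\log n)$ | randomized |
| Theorem 2 | $o(\log\tau)$ is impossible | cycle conjecture; $n_C=\lceil n^\delta\rceil$, $\log^2n\le\tau\le n^{1-\delta}$ |

*Table 1: MST on core-periphery networks.*

For $\tau=n^{\Omega(1)}$ we do not improve on $O(\log n)$. Theorem 2 shows that a general improvement in that range would refute the one-versus-two-cycles conjecture.

To place the result, recall what is known for networks of small diameter. On the clique, the $O(\log\log n)$ bound of Lotker et al. (2005) was eventually lowered to $O(1)$, first with randomness (Jurdziński and Nowicki, 2018) and then without (Nowicki, 2021). For diameter two, Lotker et al. (2006) gave an $O(\log n)$ algorithm. Our method also gives $O(\log\log n)$ rounds whenever one node is adjacent to all others.

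The main difficulty is that a peripheral node may have many edges but can report only $O(1)$ of them per round. We let each node use the neighbors along its lightest edges as relays. Once the $r$ lightest edges of every node have been processed, these relays allow us to process the $r^{3/2}$ lightest. For small $r$ this step fails in some places. We postpone the affected edges and prove that they form small components.

We now turn to related work. The sampling method is that of Karger et al. (1995), which Fischer et al. (2022) use in a parallel model with one large machine. Sampling a few edges per node was studied by Holm et al. (2019). Our edge test uses the Borůvka tree of King (1997) and ancestor labels in the style of Alstrup et al. (2004). Recovering edges from sums follows Becker et al. (2011) and Goodrich and Mitzenmacher (2011). Postponing failures is the shattering method; see Barenboim et al. (2016). Our lower bound adapts a reduction of Behnezhad et al. (2019).

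Section 2 presents the model and basic tools. Section 3 gives the lower bound, the algorithm and its analysis.

## 2 Core-periphery networks

### 2.1 Preliminaries

The network is a connected simple graph $G=(V,E)$ with $n$ nodes. A *word* has $O(\log n)$ bits, and identifiers and weights fit in a word. In each round a node may send one word to each neighbor. Local computation is free.

We make the weights $w(e)$ distinct by appending identifiers, and write $T$ for the MST. Every node must learn its incident edges of $T$. A *fragment* is the node set of a subtree of $T$. An *overlay* is a simple graph on $V$ with distinct weights, one round of which can be simulated in $O(1)$ rounds of $G$. For an edge set $A$, let $A[U]$ denote its edges with both ends in $U$.

"W.h.p." means with probability $1-n^{-c}$ for any prescribed constant $c$. We assume that $n$ is large and do not optimize constants. We use the standard fact that a graph with $k$ vertices and maximum degree $\Delta$ has at most $k(e\Delta)^s$ connected vertex sets of size $s$.

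### 2.2 The axioms

A *CP-network* has a partition of $V$ into a core $C$ and a periphery $P$ satisfying the following.

- **$\mathcal A_B$.** A core node with $k$ neighbors in $C$ has $O(k+1)$ neighbors in $P$.
- **$\mathcal A_E$.** In $O(1)$ rounds the core can deliver a separate word between every ordered pair of its nodes.
- **$\mathcal A_C$.** In $O(1)$ rounds all peripheral nodes can route one word each to the core.

As in Avin et al. (2014), these protocols are available to the nodes, and replies can retrace the routes.

### 2.3 Algorithmic implications

The first core node on a node's route is its *representative*, and core nodes represent themselves. All nodes can exchange a word with their representatives in $O(1)$ rounds. By $\mathcal A_B$, each core node represents $O(n_C)$ nodes, so $n_C=\Omega(\sqrt n)$. All nodes can learn $n$ and $n_C$ in $O(1)$ rounds.

**Theorem 1 (Lenzen, 2013; Nowicki, 2021).** *A $k$-node clique can do each of the following deterministically in $O(1)$ rounds:*

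1. *route words when each node sends and receives $O(k)$ of them;*
2. *sort $O(k)$ words per node;*
3. *compute the minimum spanning forest of a $k$-vertex graph, each node holding the edges of one vertex.*

Hence, given $O(n_C)$ items per core node, the core can in $O(1)$ rounds group the items by key and return each group's minimum or size to its members. This includes table lookups. It can also make $O(n_C)$ words known to all its nodes.

The next lemma uses the hooking method of Awerbuch and Shiloach (1987).

**Lemma 1.** *Let $H$ be an overlay with minimum spanning forest $M$, and let $Z\subseteq V$. Suppose that the components of $M-Z$ have at most $s$ nodes. In $O(1+\log s)$ rounds the core can partition $V$ into subtrees of $M$, each of which contains exactly one node of $Z$ or spans a component of $H$.*

*Proof.* The core keeps a pointer $\pi(v)$ for each node, initially $v$. The pointers form rooted trees, and a tree of height at most one is a *star*.

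In each iteration, every star whose root is outside $Z$ selects its lightest outgoing edge $uv$, if any, with $v$ outside the star. It hooks its root onto $\pi(v)$. If two stars select the same edge, only one hooks. Then every $\pi(v)$ is replaced by $\pi(\pi(v))$. The selected edges belong to $M$, and the hooks create no cycle because weights are distinct. An iteration takes $O(1)$ rounds, since each node need only report its lightest edge to a neighbor with a different pointer.

Fix a component $Q$ of $M-Z$. Pointers from $Q$ stay in $Q\cup Z$. If $Q$ is adjacent to $Z$, regard $Z$ as one additional root. Give each pointer tree the value $\max\{1,\text{height}\}$, and let $\Phi\le s+1$ be the total value.

A group of trees joined by hooks, with total value $\sigma$, has height at most $\sigma$. After the pointer jump its value is at most $\lceil\sigma/2\rceil$, which is at most $2\sigma/3$ for $\sigma\ge2$. Only the tree of $Z$, or a finished component, can have $\sigma=1$. Thus $\Phi-1$ shrinks by a factor of at least $3/2$ per iteration. When $\Phi=1$ the claim holds for $Q$. ∎

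## 3 MST on a core-periphery network

### 3.1 Necessity of the term $\log\tau$

We use the *one-versus-two-cycles conjecture* in the following form. Fix $\varepsilon>0$, and consider massively parallel computation with $\operatorname{poly}(m)$ machines. Each machine stores and communicates $m^{1-\varepsilon}$ words per round and has unrestricted local computation. Then distinguishing one $m$-cycle from two $m/2$-cycles w.h.p. requires $\Omega(\log m)$ rounds.

**Theorem 2.** *Assume this conjecture. Fix $1/2\le\delta<1$ and a function $s=s(n)$ with $\log^2n\le s\le n^{1-\delta}$. No algorithm computes the MST w.h.p. in $o(\log s)$ rounds on all CP-networks with $n_C=\lceil n^\delta\rceil$ and $h\le s$.*

*Proof.* Suppose an algorithm takes $t=o(\log s)$ rounds, and let $n=2m$. Given disjoint paths of at most $s$ nodes each, on at most $m$ nodes in total, build a network as follows. The core is a clique. The periphery consists of the paths and additional single nodes. Each peripheral node is attached to one core node, and the attachments are spread evenly. The axioms hold because $\delta\ge1/2$. One machine per node simulates the algorithm, storing only the $O(tn_C)$ words that the node has seen or sent.

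Make the core and path edges lightest, and the attachments of inner path nodes heaviest. For a path with two distinct ends, the MST then contains exactly the lighter of the two end attachments.

One run, with weights given by identifiers, designates one end as sender and the other as receiver. A further run transmits one bit: the sender makes its attachment lighter or heavier than the receiver's fixed weight. With $O(\log n)$ parallel runs, the ends of every path learn each other's identifiers in $O(t)$ rounds.

Now take a cycle instance and mark each vertex with probability $q=c\log n/s\le s^{-1/3}$, for a large constant $c$. W.h.p. the unmarked paths have at most $s$ nodes, so they can be replaced by single edges in $O(t)$ rounds.

Repeat this until the first iteration $i$ with $mq^i\le m^{2/3}$. Then $mq^i\ge m^{1/6}$, so w.h.p. no cycle has vanished and $O(m^{2/3})$ vertices remain. These fit on one machine. The total time is $O(t\log m/\log s)=o(\log m)$, contrary to the conjecture. ∎

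### 3.2 Description of the algorithm

**Stage 1: Forming blocks.** We first partition $V$ into at most $N=\lfloor n_C/\log^{30}n\rfloor$ fragments, called *blocks*.

**Claim 1.** *W.h.p. Stage 1 takes $O(\log\tau+\log\log n)$ rounds.*

*Proof.* Consider the following random-mate step, which takes $O(1)$ rounds. Each fragment points across its lightest outgoing edge. A fragment receiving at least two pointers is a *host*, and every other fragment becomes a host with probability $1/2$. Each non-host that points to a host merges into it.

Among $k>N$ fragments, at least $k/2$ receive at most one pointer, and each of these merges with probability at least $1/4$. One coin affects at most two merges. By McDiarmid's inequality, w.h.p. at least $k/16$ fragments merge.

Starting from singletons, these steps leave at most $n_C$ fragments after $O(1+\log(n/n_C))$ rounds. Lemma 1 with $Z=C$ does so in $O(1+\log h)$ rounds. Run both processes and keep the one that finishes first. Another $O(\log\log n)$ random-mate steps complete the stage. The endpoints of each edge used for merging are notified when it is selected. ∎

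From now on, $\operatorname{MSF}(A)$ denotes the minimum spanning forest of $A$ with the blocks contracted. A set $A$ *covers* an edge $e$ if, after this contraction, the ends of $e$ are connected by edges of $A$ of weight at most $w(e)$. Covering is transitive, and $A$ and $\operatorname{MSF}(A)$ cover the same edges. Adding a covered edge to $A$ does not change $\operatorname{MSF}(A)$.

All core nodes know a current forest $F$ on the blocks. To *absorb* $A$ is to replace $F$ by $\operatorname{MSF}(F\cup A)$. This takes $O(1)$ rounds if each core node holds $O(n_C)$ edges of $A$: the core keeps the lightest edge between each pair of blocks, applies Theorem 1, and distributes the result.

The *rank* of an edge at an endpoint is its position among that node's edges, in order of weight. Let $\rho(e)$ be the smaller of its two ranks, and orient $e$ away from an endpoint attaining it. Put $E_r=\{e:\rho(e)\le r\}$ and $L=\lceil\log n\rceil$.

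**Stage 2: Low ranks.** Put each edge $e$ into $X_0$ independently with probability $1/\rho(e)$. Every out-degree in $X_0$ has mean $O(\log n)$, so w.h.p. $E_{L^{16}}\cup X_0$ has out-degree at most $L^{17}$. Procedure Sparse computes its MSF.

**Stage 3: High ranks.** Procedure Dense extends this forest to $\operatorname{MSF}(E)$.

The two procedures have a common structure. An edge set $Y$ *has $r$ helpers* if every endpoint $u$ knows a set $\Gamma(u)$ of $r$ neighbors such that the edges from $u$ to $\Gamma(u)$ are covered by $F$ and are lighter than all edges of $Y$ at $u$.

A *phase with parameter $r$* treats such a set $Y$, oriented with out-degree at most $R=\lceil r^{3/2}\rceil$. After an initial sample of $Y$ has been absorbed, it performs four steps.

1. **Test** $Y$, and let $Y_1$ be its uncovered edges.
2. Put each edge of $Y_1$ into $X$ independently with probability $p=r^{-3/4}$. **Upload** $X$ to the core through the helpers, and absorb it.
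3. **Test** $Y_1$, and let $Y_2$ be its uncovered edges.
4. **Upload** $Y_2$ and absorb it.

The next phase has parameter $R$.

### 3.3 The Test procedure

Every core node locally runs $L$ Borůvka steps on $F$, starting from the blocks. Let $S_j(u)$ be the set containing $u$ at level $j\in\{0,\dots,L\}$. Let $\mu(S)$ be the weight of the lightest edge of $F$ leaving $S$, or $\infty$ if there is none. For $e=uv$ define
$$j(e)=\min\{j:S_j(u)=S_j(v)\},\qquad \lambda_u(e)=\min\{j:\mu(S_j(u))>w(e)\},$$
with $j(e)=\infty$ if $u$ and $v$ lie in different trees.

King (1997) proved that, for distinct blocks in the same tree, the heaviest edge on the $F$-path from $u$ to $v$ has weight $\max_{i<j(e)}\max\{\mu(S_i(u)),\mu(S_i(v))\}$. Consequently,
$$F\text{ covers }e\iff j(e)\le\min\{\lambda_u(e),\lambda_v(e)\}.\tag{1}$$
No edge of $F$ lighter than $e$ leaves $S_{\lambda_u(e)}(u)$. So if $Y$ has helpers and $e\in Y$, then
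$$\Gamma(u)\subseteq S_{\lambda_u(e)}(u).\tag{2}$$

Number the children of each set in the hierarchy by decreasing number of blocks, treating the top sets as children of $V$. The *address* of $u$ is its sequence of child numbers. Their product is at most $n$, so a self-delimiting encoding needs $O(\log n+L)$ bits. Each node obtains its address from its representative and sends it to its neighbors. The ends of every edge $e$ then know $j(e)$. By (1), it remains for each end $u$ to decide whether $j(e)\le\lambda_u(e)$.

**Lemma 2.** *Let $Y$ be an edge set of an overlay with degrees at most $\Delta\le\operatorname{polylog}n$. There is a test in which every endpoint either makes these decisions or declares failure. W.h.p. no decision is wrong. Any $s$ given nodes at pairwise distance greater than $2$ all fail with probability at most $\Delta^{-80s}$. The test takes*

- *(a) $O(1)$ rounds if $\Delta=O(\sqrt{\log n})$;*
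- *(b) $O(\log\log n)$ rounds if $\Delta=O(\log n)$;*
- *(c) $O(\log\log n)$ rounds if $Y$ has $r\ge L$ helpers.*

*Moreover, (d) for arbitrary degrees and $r\ge L^3$ helpers, w.h.p. all endpoints learn their values $\lambda_u(e)$ in $O(1)$ rounds.*

*Proof.* In (a) and (b), only edges with $0<j(e)<\infty$ need work. Node $u$ sends $j(e)$ to its representative, which knows $M=\max_{i<j(e)}\mu(S_i(u))$. They compare the words $2w(e)+1$ and $2M$ by finding their first differing bit.

In (a), they split the current range of positions into $\lceil\log^{1/4}n\rceil$ parts and compare $O(\log\log n)$-bit fingerprints of the parts. They continue in the first part that differs. This takes $O(1)$ steps, and in each step the messages for all edges of $u$ fit in a word.

In (b), we use a known protocol: the first difference of two $\ell$-bit strings can be found with error $\epsilon$ using $O(\log(\ell/\epsilon))$ bits and private coins (Feige et al., 1994; Nisan, 1993; Newman, 1991). Node $u$ runs its $O(\log n)$ instances in parallel, each sending one bit per exchange.

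In both cases the total error probability at $u$ can be made at most $\Delta^{-80}$, independently for different nodes. To detect errors, the parties check that their bits at the claimed positions differ. They also compare an $O(\log n)$-bit fingerprint of the concatenation of all claimed common prefixes. If a check fails, $u$ declares failure. W.h.p. every error is detected.

In (c) and (d), each node $x$ obtains the pairs $(j,\mu(S_j(x)))$ for $k$ independent uniformly random levels $j$, and sends them to its neighbors. Node $u$ fails if some level was drawn by none of its helpers. This has probability at most $(L+1)e^{-kr/(L+1)}$, independently for nodes at pairwise distance greater than $2$. Take $k=O(\log\log n)$ in (c) and $k=1$ in (d).

From the addresses, $u$ knows which received pairs describe its own sets. If it does not fail, then by (2) these include level $\lambda_u(e)$. This is the least level among them whose value exceeds $w(e)$. ∎

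### 3.4 The Sparse procedure

Sparse$(d)$ receives an overlay $H$ oriented with out-degree at most $d$, and gives the core $\operatorname{MSF}(H)$. For $d\le\lceil\log\log n\rceil$, the nodes simply send all their out-edges. We now build Sparse$(d)$ from Sparse$(r_0)$, assuming
$$\max\{\log\log n,\ (\log d)^{20}\}\le r_0\le d\le L^{17}.\tag{3}$$

**Reducing degrees.** We use the familiar replacement of stars by paths. Suppose the in-edges of $v$, in order of weight, have tails $u_1,u_2,\dots$. For $i\ge2$, replace $u_iv$ by an edge $u_iu_{i-1}$ of the same weight, routed through $v$ and labeled with the original edge. Among parallel edges keep the lightest.

The result is an overlay $H'$ with degrees at most $\Delta=2d+1$. Below every weight threshold, $H$ and $H'$ have the same components. Kruskal's algorithm therefore accepts corresponding edges in both, also after the blocks are contracted. For the rest of this subsection we work in $H'$.

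**Phases.** Each edge is *settled*, *pending* or *deferred*. Settled edges are always covered by $F$. Initialize $F$ by calling Sparse$(r_0)$ on the $r_0$ lightest edges of every node. These edges are settled and all others are pending. Then run phases, starting with $r=r_0$, under the following invariant:

> At each endpoint of a pending edge, the $r$ lightest non-deferred edges are settled.

These $r$ edges define $\Gamma(u)$, and $\theta(u)$ denotes the largest of their weights. Let $Y$ consist of the pending edges that are among the $R$ lightest non-deferred edges at some endpoint, and take one such endpoint as the tail. For the initial sample, each tail sends one uniformly random out-edge to the core.

**Uploading.** Put $t=\lceil700\log\Delta/\log r\rceil$. For each edge to be uploaded, each endpoint draws $t$ of its helpers independently and uniformly. The *record* of the edge consists of the edge and these $2t$ identifiers.

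Each helper forms a *cell*, holding the number of edges that drew it and the XOR of their records. An edge is counted once per cell. Endpoints combine their contributions before sending them, so this takes $O(t)$ rounds.

The nonempty cells are sent to one core node. While some cell has count one, that node recovers its record and removes the record from all its cells. Edges that are never recovered are *stuck*. Each helper learns whether its cell ended up empty and tells its neighbors. An edge is stuck exactly when none of its cells is empty.

**Failures.** A node is *bad* in a step if it fails the test or is an endpoint of a stuck edge. After each step, all nodes within distance $2$ of a node that was bad in it *withdraw*. Their edges take no further part in this phase, although they still serve as helpers.

Edges found covered or recovered become settled. At the end of the phase, each endpoint of an unsettled edge of $Y$ defers all its unsettled edges. Every other node has settled its $R$ lightest non-deferred edges, so the invariant is restored.

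**Finishing.** Once $r\ge\Delta$, no edge is pending. Apply Lemma 1, with $Z=\emptyset$, to the graph of deferred edges, and absorb the resulting forest. Now $F$ covers all of $H'$.

In the analysis we may treat every test error as a declared failure, since by Lemma 2 this is true w.h.p. For the next two claims, condition on the state at the start of a phase, and let $F_0$ be the forest at that time.

A set $U$ has *width at most $s$* if there is a map $z:U\to V$, taking at most $s$ values, with the following property. With blocks contracted, each $u\in U$ is connected to $z(u)$ by edges of $F_0$ lighter than all edges of $Y$ at $u$. For example, $V$ has width at most $N$.

For a set $Z$ of endpoints of $Y$, let $\widehat Z$ consist of the endpoints $u$ that share a helper with some $z\in Z$ satisfying $\theta(z)\le\theta(u)$. The two edges to that helper are covered and have weight at most $\theta(u)$. Hence $\widehat Z$ has width at most $|Z|$.

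**Claim 2.** *There is $D=O(r^{3/4}\log\Delta)$ such that, for any fixed $U$ of width at most $s\ge1$, each of the following fails with probability at most $\Delta^{-81s}$:*

- *(i) $|Y_1[U]|=O(sR\log\Delta)$ and $|X[U]|\le Ds$;*
- *(ii) at most $Ds$ edges of $Y_1[U]$ are not covered by $F_0\cup X[U]$.*

*Proof.* For (ii), scan $Y_1[U]$ by increasing weight. Skip an edge if it is covered by $F_0$ together with the edges accepted so far. Otherwise examine it, and accept it if it lies in $X$.

Under the map $z$, the accepted edges form a forest, because an edge creating a loop or cycle would have been skipped. Thus fewer than $s$ edges are accepted. Each examined edge is accepted with probability $p$. By Chernoff's bound, for a large constant $c$, more than $cs\log\Delta/p$ edges are examined with probability at most $\Delta^{-82s}$. Every uncovered edge is examined, which proves (ii).

For (i), scan $Y[U]$ in the same way against the initial sample. Also skip edges whose tail already has an accepted edge; there are fewer than $sR$ of these. Each examined edge is accepted with conditional probability at least $1/R$. Hence $|Y_1[U]|\le m:=sR(1+c\log\Delta)$, except with probability $\Delta^{-82s}$. Given this, $|X[U]|\le2pm$, except with probability $e^{-pm/3}\le\Delta^{-82s}$. ∎

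In an upload, say that an edge set $A$ *jams* $Z$ if every $z\in Z$ has an incident edge $e_z\in A$ such that each helper drawn by $z$ for $e_z$ is also drawn for another edge of $A$.

**Claim 3.** *Let the nodes of $Z$ have disjoint helper sets, and let $s=|Z|\ge1$. A set $A$ of at most $Ds$ uploaded edges, fixed before the draws, jams $Z$ with probability at most $\Delta^{-81s}$.*

*Proof.* There are at most $\Delta^s$ choices of the edges $e_z$. Fix one. Reveal all draws for $A$ except those made by each $z$ for $e_z$. Suppose the revealed draws hit $o_z$ members of $\Gamma(z)$. By disjointness, $\sum_z o_z\le2tDs$, and the hidden draws of different nodes cannot coincide. So all hidden draws must hit helpers that are already occupied. By the AM–GM inequality, this has probability
$$\prod_{z\in Z}(o_z/r)^t\le(2tD/r)^{ts}.$$
By (3), $2tD/r=O(r^{-1/4}\log^2\Delta)\le r^{-1/8}$. The displayed probability is therefore at most $\Delta^{-82s}$, and a union bound completes the proof. ∎

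**Claim 4.** *W.h.p. every component of the graph of deferred edges has at most $\Delta^7\log n$ nodes.*

*Proof.* An unsettled edge of $Y$ has a withdrawn endpoint. Hence both ends of a deferred edge are within distance $4$ of a bad node. Join two bad nodes, from any steps and phases, if their distance is at most $9$, and call the resulting components *clusters*. Each component of deferred edges lies within distance $4$ of a single cluster.

Given a cluster and a step of some phase, choose a set $Z$ of *witnesses* among the cluster's nodes that are bad in that step.

- For a test, take a maximal subset at pairwise distance greater than $2$.
- For an upload, scan these nodes by increasing $\theta$, and keep a node if its helper set is disjoint from those already kept. All the scanned nodes then lie in $\widehat Z$.

In either case, each of these bad nodes is within distance $2$ of $Z$.

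View witnesses as pairs consisting of a node and a step. There are at most $\Delta$ steps in all. The witnesses of a cluster are connected in the graph that joins two pairs when their nodes are within distance $13$. This graph has at most $n\Delta$ vertices and degree at most $\Delta^{15}$. So there are at most $n\Delta^{17s}$ possible families of $s$ witnesses.

Fix one family and one phase, and condition on the start of that phase. Let $Z_1,\dots,Z_4$ be the family's sets for the four steps. We may assume that they have the distance and disjointness properties above. For each nonempty $Z_i$ we give an event, determined by the end of the phase, that must hold if the family comes from a cluster and has probability at most $\Delta^{-80|Z_i|}$.

*Steps 1 and 3.* All nodes of $Z_i$ fail the test. Lemma 2 gives the bound.

*Step 2.* Each $z\in Z_2$ has a stuck edge, and every cell that $z$ drew for it contains another stuck edge. The ends of all these edges belong to the cluster, and hence to $\widehat Z_2$. Thus $X[\widehat Z_2]$ jams $Z_2$. Claims 2(i) and 3 give the bound.

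*Step 4.* In the same way, $Y_2[\widehat Z_4]$ jams $Z_4$. Here we must allow for the edges stuck in Step 2. Let $B$ be the set of nodes within distance $2$ of $Z_2$, and put $U=\widehat Z_4\setminus B$. This set is fixed by our conditioning and has width at most $|Z_4|$.

A node of $\widehat Z_4$ that is bad in Step 2 belongs to the cluster, and hence to $B$. Therefore all of $X[U]$ was absorbed. Also, all nodes of $B$ withdrew. It follows that $Y_2[\widehat Z_4]$ consists of edges of $Y_1[U]$ not covered by $F_0\cup X[U]$. Our event is that this inclusion holds and $Y_2[\widehat Z_4]$ jams $Z_4$. Claims 2(ii) and 3 give the bound.

Using the largest of the four sets, the events of the phase hold together with conditional probability at most $\Delta^{-20(|Z_1|+\dots+|Z_4|)}$. Multiplying over phases, a family of size $s$ occurs with probability at most $\Delta^{-20s}$. Since $\Delta\to\infty$,
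$$\sum_{s\ge\log n}n\Delta^{17s}\Delta^{-20s}=n^{-\omega(1)}.$$
So w.h.p. every cluster has fewer than $\log n$ witnesses. Each component of deferred edges lies within distance $6$ of the witnesses of one cluster, which gives the size bound. ∎

**Lemma 3.** *W.h.p. Sparse$(L^{17})$ is correct and takes $O(\log\log n)$ rounds.*

*Proof.* Apply Claim 2(i) with $U=V$. W.h.p. the nonempty cells of an upload occupy $O(t^2NR\log\Delta)=o(n_C)$ words, because $R=O(L^{26})$. They can therefore be routed to one core node, and an upload takes $O(t)$ rounds.

Since $\log r$ grows geometrically, the values of $t$ sum to $O(\log\Delta)$. By Claim 4 and Lemma 1, finishing takes $O(\log\log n)$ rounds. So apart from its tests and its single recursive call, Sparse$(d)$ takes $O(\log\log n)$ rounds.

Apply the construction four times, along the chain
$$\lceil\log\log n\rceil\ \to\ \lceil\log\log n\rceil^{21}\ \to\ \lceil\sqrt L\,\rceil\ \to\ L\ \to\ L^{17}.$$
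Each link satisfies (3). The first two have $O(\log\log\log n)$ phases and use test (a). The last two have $O(1)$ phases and use tests (b) and (c), respectively. Nesting four overlays costs only a constant factor. ∎

### 3.5 The Dense procedure

Dense runs phases on $G$, from $r=L^{16}$ until $r\ge n$. Its invariant is $F=\operatorname{MSF}(E_r\cup X_0)$. A phase treats $Y=E_R\setminus E_r$, and the helpers of a node are the other ends of its $r$ lightest edges. The initial sample $X_0\cap Y$ has already been absorbed. Tests use Lemma 2(d).

The *owner* of an uncovered edge $e$ is the endpoint $u$ with the smaller value $\lambda_u(e)$, with ties broken by identifiers. Its *home* is $S_{\lambda_u(e)}(u)$, where sets at different levels count as different homes. By (1), $e$ leaves its home. By (2), the owner's helpers lie inside it.

**Claim 5.** *Let $A$ and $Y$ be fixed edge sets. Let $X$ contain each edge of $Y$ independently with probability at least $q$, and let $F=\operatorname{MSF}(A\cup X)$. W.h.p. every home has $O(q^{-1}\log n)$ uncovered edges of $Y$.*

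*Proof.* The lightest edge of $A\cup X$ leaving any union of blocks belongs to $F$. We may therefore build the hierarchy while revealing $X$ gradually. At each level, every set scans the edges of $A\cup Y$ leaving it, by increasing weight, until it finds one in $A\cup X$.

An uncovered edge whose home is at level $j$ is not scanned before level $j$, because at each earlier level the sets of both its ends stop at lighter edges. Condition on those earlier scans, and fix a set $S$ at level $j$. If $S$ is the home of $k$ uncovered edges of $Y$, then the $k$ lightest unscanned edges of $Y$ leaving $S$ are lighter than $\mu(S)$. None of them is in $X$, which has probability at most $(1-q)^k$. A union bound over at most $n(L+1)$ sets proves the claim. ∎

**Lemma 4.** *W.h.p. every phase of Dense preserves the invariant and takes $O(1)$ rounds.*

*Proof.* Apply Claim 5 with $A=E_r\cup(X_0\setminus Y)$, the sample $X_0\cap Y$, and $q=1/R$. Every home has $O(R\log n)$ edges of $Y_1$. By Chernoff's bound, it has $O(r^{3/4}\log n)$ edges of $X$.

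Apply the claim again with the forest at the start of the phase, the set $Y_1$, and $q=p$. Every home in the new hierarchy has $O(r^{3/4}\log n)$ edges of $Y_2$. So in both uploads each home has at most $D'=O(r^{3/4}\log n)$ edges.

For each edge to be uploaded, the owner draws $k=\Theta(\log n)$ of its helpers independently and uniformly. It sends each drawn helper one of the edges for which it drew that helper. Each helper forwards one received edge to its representative. An edge thus reaches the core whenever one of its drawn helpers is drawn for no other edge.

A node lies in $L+1$ sets of the hierarchy, so it can be drawn for at most $(L+1)D'$ edges. Fix an edge with owner $u$. The expected number of draws for other edges that land in $\Gamma(u)$ is at most
$$(L+1)D'k=O(r^{3/4}\log^3n)\le r/8.$$
By Chernoff's bound, w.h.p. these draws occupy at most half of $\Gamma(u)$. The edge then fails to reach the core with probability at most $2^{-k}$. Hence w.h.p. both uploads succeed, and afterwards $F$ covers $Y$. ∎

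### 3.6 Correctness and running time

Stage 1 takes $O(\log\tau+\log\log n)$ rounds by Claim 1. Stage 2 takes $O(\log\log n)$ rounds by Lemma 3. Stage 3 has $O(\log\log n)$ phases, each of constant length by Lemma 4. A union bound covers all failure events.

At the end, $F=\operatorname{MSF}(E)$. Since the blocks are fragments, $F$ consists exactly of the edges of $T$ between blocks. Viewed on the original nodes, these edges form a forest known to the core. The core roots this forest and tells every non-root node its parent edge, and that node informs its parent. The edges of $T$ inside blocks were reported in Stage 1. This proves our main result.

**Theorem 3.** *On every CP-network with $O(\log n)$-bit weights, the MST can be computed w.h.p. in*
$$O\bigl(\log\min\{n/n_C,\ h\}+\log\log n\bigr)$$
*rounds of the CONGEST model.*

**Corollary 1.** *In any network with $O(\log n)$-bit weights in which one node is adjacent to all others, the MST can be computed w.h.p. in $O(\log\log n)$ rounds.*

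*Proof.* Let that node represent everyone and perform all core computations locally. Skip Stage 1, and use singleton blocks with $N=n$. The upper bound on $N$ was needed only to implement the core computations. ∎
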